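\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\err}{err}

\begin{document}

\title{Misclassified hot spots in spectral clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
DePavia and Steinerberger conjectured that the vertices with the largest entries in the second adjacency eigenvector are the most reliably classified. We show that this can fail completely in the two-community stochastic block model. If the clusters contain, say, $49\%$ and $51\%$ of the vertices, there is a range of logarithmic degrees in which the eigenvector classifies more than $99\%$ of the vertices correctly, while its largest entry and almost all of its $n^c$ largest entries have the wrong sign. This follows from a formula for the error rate among the $n^\rho$ largest entries. The formula holds for degree $b\log n$ and fixed signal-to-noise ratio, provided the community eigenvalue is separated from the noise. For unequal clusters with size ratio at most 2, it gives a sharp threshold in $b$. For equal clusters, the largest entries have the right sign but need not be the most reliable.
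\end{abstract}

\maketitle

\section{Introduction}

\subsection{Introduction.}
Suppose a graph consists of two clusters, and let $v$ be the eigenvector for the second largest eigenvalue of its adjacency matrix $A$. Spectral clustering assigns the vertex $x$ to the $(+)$ or the $(-)$ cluster according to the sign of $v_x$. It is tempting to read $|v_x|$ as a measure of confidence. DePavia and Steinerberger \cite{ds} proposed this as an informal conjecture, which we paraphrase.

\begin{quote}
\textit{The Spectral Clustering Hot Spots Conjecture.} The further an entry of $v$ is from zero, the more likely its sign is to be right. In particular, for two clusters of about the same size, the error rate among the extreme entries is far below the overall error rate.
\end{quote}

They supported it with a theorem on the stochastic block model with fixed edge probabilities $p>q$. In that model the size of an entry records, to leading order, how many more neighbors a vertex has in its own cluster than in the other. However, every vertex is then classified correctly. A measure of confidence matters most when some are not.

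We determine how far the conjecture holds when the degree is logarithmic and a constant fraction of the vertices, possibly a tiny one, is misclassified. It holds for the top $\delta n$ entries when $\delta$ is a small constant. Further out it can reverse: the error rate among the top $n^c$ entries can tend to $100\%$.

\subsection{The Main Idea.}
Let $d$ be the average degree and $\theta$ the signal-to-noise ratio. We will show that the large entries have the form
$$ v_x \approx \mbox{const}\cdot \frac{\mbox{the vote of the neighbors of}~x}{\theta^2+1-\deg(x)/d}.$$
An entry can therefore be large because the vote is strong, or because the degree is high and the denominator is small.

If the clusters differ in size, their expected degrees differ by a factor $1+O(d^{-1/2})$. Far in the tail this small difference is decisive, and vertices of very high degree almost all lie in the larger cluster. Some of them receive, by chance, a weak vote for the smaller cluster. The denominator then moves them ahead of the vertices that really belong to the smaller cluster.

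\subsection{The Hot Spots conjecture.}
The name comes from Rauch's conjecture that the first nonconstant Neumann eigenfunction of a domain attains its extrema on the boundary. Counterexamples to it, beginning with that of Burdzy and Werner \cite{bw}, are carefully designed domains. The counterexamples here are typical samples of a random graph in which all vertices of a cluster play the same role.

\subsection{Related results.}
The closest work on block models is the entrywise analysis of Abbe, Fan, Wang and Zhong \cite{afwz}; see \cite{dls} for Laplacians and \cite{zhang} for sharp overall error rates. Like \cite{ds}, these papers treat a signal much stronger than the noise, and the denominator above does not appear. We borrow the leave-one-out method of \cite{afwz}.

For bounded $\theta$, the eigenvalue and the overlap of $v$ with the truth are described by the theory of spiked matrices \cite{bgn,nn}. Dumitriu, Flynn and Wang \cite{dfw} recently treated sparse noise of degree $\gg\log n$. Part (1) of our Theorem is the Gaussian behavior that this theory leads one to expect. It gives no information about $o(n)$ exceptional entries.

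The noise at degree $b\log n$ was analyzed by Alt, Ducatez and Knowles \cite{adk} and by Tikhomirov and Youssef \cite{ty}. The dependence of the Green function on the degree, which produces our denominator, is known for Erd\H{o}s--R\'enyi graphs from \cite{adk2}. It is also well known that atypical degrees can localize an eigenvector and ruin the whole partition \cite{kk,krz}, and that some spectral methods fail on semirandom graphs \cite{bha}. In our examples $v$ is delocalized and the partition can be almost perfect. We know of no earlier result in which the extreme entries are wrong in such a situation.

\section{Results}

\subsection{Stochastic Block Model.}
Fix $\theta>1$, $-1<\kappa<1$ and $b>0$, and let
$$ d=b\log n,\qquad \beta=\frac{\theta}{1-\kappa^2},\qquad p=\frac{d+\beta\sqrt d}{n},\qquad q=\frac{d-\beta\sqrt d}{n}.$$
The label vector $g\in\{-1,1\}^n$ is uniformly distributed among those with a prescribed number $(\frac{1-\kappa}{2}+o(1))n$ of positive entries. Thus $\kappa>0$ means that the $(+)$ cluster is the smaller one. Given $g$, distinct vertices are joined independently, with probability $p$ if their labels agree and $q$ otherwise. For clusters of equal size this is the model $G(n,p,q)$ of \cite{ds}, with $p$ and $q$ depending on $n$. We normalize $v$ by $\|v\|=1$ and $\langle v,g\rangle\geq0$.

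Set
$$K=\theta^2+1,\qquad h(\alpha)=\alpha\log\alpha-\alpha+1,\qquad b_*=1/h(K).$$
We always assume $b>b_*$. This is the natural range: for $b<b_*$ there are vertices of degree above $Kd$, and they create eigenvalues larger than the one that carries the clusters (see \cite{adk}).

For $0\leq\rho<1$, let $E_\rho$ consist of the $\lfloor n^\rho\rfloor$ vertices with the largest entries of $v$, with ties broken by index. These entries will be positive, so the error rate on $E_\rho$ is
$$\err(\rho)=\frac{\#\{x\in E_\rho: g_x=-1\}}{|E_\rho|}.$$
The single vertex in $E_0$ is the \emph{hot spot}. The most negative entries are covered by changing $\kappa$ to $-\kappa$. Limits of random quantities are in probability, and w.h.p.\ means with probability tending to 1 as $n\to\infty$.

\subsection{The Main Result.}
Let $S$ be a random sign with mean $-\kappa$, let $Z$ be an independent standard Gaussian, and put
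$$\sigma^2=\frac{1-\kappa^2}{\theta^2-1},\qquad W=S+\kappa+\sigma Z,\qquad a=\operatorname{artanh}\kappa.$$
Then $\E W=0$, $\E W^2=\theta^2\sigma^2$, and
$$\psi(t):=\log\E e^{tW}=\kappa t+\log\frac{\cosh(t-a)}{\cosh a}+\frac{\sigma^2t^2}{2}.$$
For $\tau>0$ define
\begin{equation}\label{eq:J}
J(\tau)=\max_{t\in\mathbb R}\left\{K\tau t+1-e^{\tau t+\psi(t)}\right\}.
\end{equation}
With $t=t(\tau)$ the maximizer, let
$$\alpha(\tau)=e^{\tau t+\psi(t)},\qquad \Gamma(\tau)=\kappa+\alpha(\tau)\tanh(t-a).$$
We check in \S\ref{sec:prelim} that $J$ is an increasing bijection from $(0,\infty)$ onto $(0,1/b_*)$.

\begin{thm}[Error rate by rank]
Fix $\theta>1$, $-1<\kappa<1$ and $b>b_*$. Fix $0\leq\rho<1$ and define $\tau$ by $bJ(\tau)=1-\rho$.
\begin{enumerate}
\item The second eigenvalue of $A$ is simple w.h.p., and the empirical distribution of the pairs $(g_x,\theta\sigma\sqrt n\,v_x)$ converges weakly to the law of $(S,W)$.
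\item The smallest entry of $v$ on $E_\rho$ is $(\tau/\sigma+o(1))\sqrt{d/n}$. All but a fraction $o(1)$ of the vertices $x\in E_\rho$ satisfy
$$\deg(x)=(\alpha(\tau)+o(1))d,\qquad (Ag)_x=(\Gamma(\tau)-\kappa+o(1))d.$$
\item If $\rho>0$, then
$$\frac{\err(\rho)}{1-\err(\rho)}=\exp\left(-(2\beta\,\Gamma(\tau)+o(1))\sqrt d\right).$$
If $\rho=0$, then w.h.p.\ the hot spot is correctly classified when $\Gamma(\tau)>0$ and misclassified when $\Gamma(\tau)<0$.
\end{enumerate}
\end{thm}

\subsubsection{The bulk.}
By (1), the overall error rate converges to
\begin{equation}\label{eq:bulk}
\frac{1-\kappa}{2}\,\PP\left(Z>\frac{1+\kappa}{\sigma}\right)+\frac{1+\kappa}{2}\,\PP\left(Z>\frac{1-\kappa}{\sigma}\right),
\end{equation}
which tends to 0 as $\theta\to\infty$. Moreover, $\PP(S=-1\mid W>s)$ decreases to 0 as $s\to\infty$. So the conjecture is true for the top $\delta n$ entries when $\delta$ is small and fixed.

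\subsubsection{The extremes.}
At rank $n^\rho$ the sign of $\Gamma$ decides the outcome. We will see that
\begin{equation}\label{eq:ends}
\Gamma(\tau)>0~\mbox{ for small }\tau,\qquad \lim_{\tau\to\infty}\Gamma(\tau)=-\kappa\theta^2.
\end{equation}
Large values of $\tau$ occur when $\rho$ is small and $b$ is close to $b_*$.

\subsection{Some Implications.}
Every fixed imbalance leads to counterexamples.

\begin{corollary}[Misclassified hot spots]\label{cor:wrong}
Let $0<\kappa<1$.
\begin{enumerate}
\item For every $\theta>1$ there is $b_1>b_*$ such that $\err(\rho)\to1$ whenever $b_*<b<b_1$ and $0\leq\rho<1-b/b_1$.
\item For every $b>1/h(2)$, the hot spot is misclassified w.h.p.\ if $\theta>1$ is sufficiently close to 1.
\end{enumerate}
In both cases the hot spot also maximizes $|v_x|$ w.h.p.
\end{corollary}

When the ratio of the cluster sizes is at most 2, there is exactly one transition.

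\begin{corollary}[Sharp threshold]\label{cor:sharp}
Let $\theta>1$ and $0<\kappa\leq1/3$. Then $\Gamma$ has a unique zero $\tau_c\in(0,\infty)$, and $b_c=1/J(\tau_c)$ is larger than $b_*$. For $b>b_*$ and $0\leq\rho<1$,
$$\err(\rho)\to\begin{cases}1&\mbox{if}~b<(1-\rho)b_c,\\ 0&\mbox{if}~b>(1-\rho)b_c.\end{cases}$$
\end{corollary}

We have not proved uniqueness of the zero for $\kappa>1/3$.

For equal clusters the extreme signs are right, but reliability need not increase with the entry. Call $g_x(Ag)_x$ the \emph{attachment} of $x$. It is the number of neighbors in the cluster of $x$ minus the number in the other cluster. In the dense model of \cite{ds}, it is what orders the entries.

\begin{corollary}[Equal clusters]\label{cor:equal}
Let $\kappa=0$, $\theta>1$ and $b>b_*$. Then $\err(\rho)\to0$ for every $0\leq\rho<1$. However, given $\varepsilon>0$, if $b$ is close enough to $b_*$ and $\rho>0$ is small enough, then w.h.p.
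$$\err(\rho)\geq\err(1/2)^{\varepsilon},$$
and the attachment of the hot spot is less than $\varepsilon$ times that of all but $o(\sqrt n)$ vertices of $E_{1/2}$.
\end{corollary}

Unless $\theta$ is close to 1, removing the denominator restores the conjecture.

\begin{corollary}[A repair]\label{cor:repair}
Let $\theta>1$, $|\kappa|<1$, $b>b_*$ and $\theta^2\geq1+\kappa^2$. Rank the vertices by
$$\hat v_x=\left(\theta^2+1-\deg(x)/d\right)v_x.$$
Then w.h.p.\ $\hat v$ has the same signs as $v$, and its top vertex is correctly classified. For $0<\rho<1$, the error rate among its top $\lfloor n^\rho\rfloor$ vertices is $\exp(-(c(\rho)+o(1))\sqrt d)$, where $c(\rho)$ is positive and strictly decreasing.
\end{corollary}

\section{Examples}

\subsection{An almost perfect partition.}
Take $\kappa=0.02$ and $\theta=3$. The clusters contain $49\%$ and $51\%$ of the vertices, and \eqref{eq:bulk} is below $0.3\%$. For $b$ slightly above $b_*=1/h(10)\approx0.071$, almost all of the top $n^c$ entries are wrong, for some $c>0$. At the same time $\|v\|_\infty=O(\sqrt{\log n/n})$, so $v$ is delocalized. This is an asymptotic example, and we make no claim about graphs of practical size.

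The graph has isolated vertices, but they can be discarded. Since its eigenvalue is simple, $v$ is supported on one component, which contains $(1-o(1))n$ vertices by part (1) of the Theorem. As $v$ changes sign, it is also the second eigenvector of that connected graph.

\subsection{Almost regular graphs.}
Take $b$ large. Then w.h.p.\ the graph is connected and all degrees are $(1+O(b^{-1/2}))d$. By Corollary \ref{cor:wrong}, the hot spot is still wrong if $\kappa>0$ and $\theta$ is close to 1. Hence no condition of the form $d\geq C\log n$ guarantees the conjecture for all $\theta>1$.

\section{Proof of the Theorem}

We first express the large entries of $v$ through sums over neighborhoods. We then count the vertices at which these sums take given values, and finally determine their labels by a switching argument. The constants $c,C>0$ depend only on fixed parameters, and $O_P$ denotes a bound in probability.

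\subsection{Preliminaries}\label{sec:prelim}

\subsubsection{The functions $J$ and $\Gamma$.}
The expression in \eqref{eq:J} is strictly concave in $t$, tends to $-\infty$ at both ends, and has slope $(K-1)\tau$ at $t=0$. So $t(\tau)$ is positive and smooth, and
\begin{equation}\label{eq:stat}
\tau(K-\alpha)=\alpha\psi'(t).
\end{equation}
In particular $1<\alpha<K$ and $J'(\tau)=t(K-\alpha)>0$.

As $\tau\to0$, \eqref{eq:stat} and $\psi'(t)\geq\sigma^2t$ give $t=O(\tau)$. Hence $\alpha=1+O(\tau^2)$, $t\sim\tau/\sigma^2$, $J\to0$ and $\Gamma=(1-\kappa^2)t+O(\tau^2)>0$. As $\tau\to\infty$, the bound $\tau t\leq\log K$ gives $t\to0$. Then $\alpha\to K$ by \eqref{eq:stat}, so $\tau t\to\log K$, $J\to h(K)$ and $\Gamma\to\kappa-K\kappa$. This proves the claim about $J$, and also \eqref{eq:ends}.

\subsubsection{The noise.}
Let $P=\E(A\mid g)$, $H=(A-P)/\sqrt d$ and $\lambda=\theta+1/\theta$. Then
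\begin{equation}\label{eq:spike}
\frac{A+pI}{\sqrt d}=H+\frac{\sqrt d}{n}\one\one^T+\frac{\beta}{n}gg^T.
\end{equation}

\begin{lemma}\label{lem:norm}
There is a constant $L\in(2,\lambda)$ such that the event $\Omega=\{\|H\|\leq L\}$ holds w.h.p. The spectral distribution of $H$ converges to the semicircle law.
\end{lemma}

\begin{proof}
Condition on $g$ and couple $A=A_0+A_1$. Here $A_0$ is an Erd\H{o}s--R\'enyi graph $G(n,q)$, and $A_1$ has independent edges of probability $p-q$ inside the clusters.

By \cite[Theorem 3.2]{bbk}, a graph with independent edges, maximal expected degree $d_1\geq4$, and edge probabilities at most $d_1^{-5}n^{-1/13}$ satisfies
$$\E\|A_1-\E A_1\|\leq2\sqrt{d_1}+C\sqrt{\frac{\log n}{1\vee\log(\log n/d_1)}}.$$
We have $d_1\asymp\sqrt d$, so this is $o(\sqrt d)$.

By \cite[Theorem 2.1 and (2.4)]{adk}, if $nq\asymp\log n$, then w.h.p.
$$\|A_0-\E A_0\|=(1+o(1))\sqrt{nq}\,\frac{\bar\alpha}{\sqrt{\bar\alpha-1}},\qquad\bar\alpha=2\vee\frac{\mbox{maximal degree of}~A_0}{nq}.$$
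Choose $K'\in(2,K)$ with $bh(K')>1$. The Chernoff bound gives $\PP(\bar\alpha>K')\leq ne^{-nqh(K')}\to0$. Since $K'/\sqrt{K'-1}<K/\sqrt{K-1}=\lambda$, the first claim follows. The second follows from the classical semicircle law for $G(n,q)$ with $nq\to\infty$.
\end{proof}

\subsubsection{Removing vertices.}
Let $r=(\lambda-L)/2$, and consider complex $z$ with $|z-\lambda|\leq r$. For a set $T$ of vertices, let $H^{(T)}$ be the minor with $T$ removed. Put $G^{(T)}(z)=(z-H^{(T)})^{-1}$, padded with zeros on $T$, if $\|H^{(T)}\|\leq L$. Otherwise put $G^{(T)}=0$.

Thus $\|G^{(T)}\|\leq1/r$ always, and on $\Omega$ all these matrices are true resolvents. The matrix $G^{(T)}$ is measurable for the $\sigma$-algebra $\F_T$ generated by $g$ and the edges not meeting $T$. We omit $T$ when it is empty, and write $x$ for $\{x\}$.

Let $f$ be a fixed linear combination of $\one$ and $g$, and let $u^{(T)}=G^{(T)}f$. On $\Omega$, block inversion gives
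\begin{equation}\label{eq:schur}
u_T=G_{TT}\left(f_T+(Hu^{(T)})_T\right),\qquad\|u-u^{(T)}\|\leq C\|u_T\|.
\end{equation}
The inequality holds because $u-u^{(T)}=G^{(T)}H_{T^cT}u_T$ outside $T$.

The following observation makes estimates uniform over all neighborhoods.

\begin{lemma}\label{lem:small}
Let $c_{xy}\geq0$ be $\F_x$-measurable. If $\max_x\frac1n\sum_y(e^{tc_{xy}}-1)\to0$ for every $t>0$, then $\max_x\frac1d\sum_yA_{xy}c_{xy}\to0$.
\end{lemma}

\begin{proof}
We have $P_{xy}\leq2d/n$. On the $\F_x$-measurable event $\frac1n\sum_y(e^{tc_{xy}}-1)\leq1$, the conditional probability of $\sum_yA_{xy}c_{xy}>\varepsilon d$ is therefore at most $e^{2d-t\varepsilon d}$. For large $t$ this is at most $n^{-2}$. Now sum over $x$.
\end{proof}

\subsection{A Lemma.}
We need exponential moments for the entries of $u$, with $\|H\|$ allowed to be close to $\lambda$. The point is that the leave-one-out step is a contraction in an exponential norm. Since the eigenvalue is random, we treat all $z$ at once. We regard each $u_x$ as an element of the Hilbert space with norm
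$$|\phi|_*^2=\frac1{2\pi}\int_0^{2\pi}|\phi(\lambda+re^{i\omega})|^2\,d\omega.$$
By Cauchy's formula,
\begin{equation}\label{eq:cauchy}
|u_x(z)|+|u_x'(z)|\leq C|u_x|_*\qquad\mbox{for}~|z-\lambda|\leq r/2.
\end{equation}

\begin{lemma}\label{lem:exp}
For any deterministic sequence of sets $T$ and any fixed $t>0$,
$$\max_x|u^{(T)}_x|_*=O_P(\sqrt d),\qquad\frac1n\sum_x\exp\left(t|u^{(T)}_x|_*\right)=O_P(1).$$
\end{lemma}

\begin{proof}
We take $T=\emptyset$. In general one applies the same argument to $H^{(T)}$. For a vector $\phi$ with entries in the Hilbert space, define the Orlicz norm
$$\N(\phi)=\inf\Big\{s>0:\frac1n\sum_ye^{|\phi_y|_*/s}\leq2\Big\}.$$
For large $n$,
$$\max_y|\phi_y|_*\leq\N(\phi)\log(2n),\qquad\N(\phi)\leq\frac{2}{\log n}\Big(\sum_y|\phi_y|_*^2\Big)^{1/2}.$$
For the second bound, note that nonnegative numbers $c_y$ with Euclidean norm $\ell=\frac12\log n$ satisfy $\sum_y(e^{c_y}-1)\leq\sqrt n\,\ell+e^\ell\leq n$. These two bounds and \eqref{eq:schur} show that, on $\Omega$,
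\begin{equation}\label{eq:minor}
N_x:=\N(u^{(x)})\leq\N(u)+\frac{C|u_x|_*}{\log n}\leq C\N(u)\qquad\mbox{for all}~x.
\end{equation}

Put $\xi_x=\sum_yH_{xy}u_y^{(x)}$. By \eqref{eq:schur}, $|u_x|_*\leq C(1+|\xi_x|_*)$ on $\Omega$. We use an inequality of Pinelis and Sakhanenko (see \cite[\S3]{pin}): independent centered random elements $Y_j$ of a Hilbert space satisfy
$$\E\cosh\Big|\sum_jY_j\Big|\leq\prod_j\left(1+\E\chi(|Y_j|)\right),\qquad\chi(s)=e^s-1-s.$$
The variable $\sqrt d|H_{xy}|$ lies in $[0,1]$ and has conditional mean at most $4d/n$. By convexity of $\chi$,
$$\E\left(e^{t|\xi_x|_*}\mid\F_x\right)\leq2\exp\Big(\frac{4d}{n}\sum_y\chi\big(t|u_y^{(x)}|_*/\sqrt d\big)\Big).$$
Now $\chi(s)\leq s^2+s^3e^s$, while
$$\frac1n\sum_y|u_y^{(x)}|_*^2\leq C,\qquad\frac1n\sum_y|u_y^{(x)}|_*^3\,e^{|u_y^{(x)}|_*/(2N_x)}\leq CN_x^3.$$
Therefore, for every $\F_x$-measurable $t\geq0$ with $tN_x\leq\sqrt d/2$,
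\begin{equation}\label{eq:mgf}
\E\left(e^{t|\xi_x|_*}\mid\F_x\right)\leq2\exp\left(Ct^2+C(tN_x)^3/\sqrt d\right).
\end{equation}

Choose $t_x=(1+d^{-1/6}N_x)^{-1}$. By \eqref{eq:mgf}, the variable $Y=\frac1n\sum_xe^{t_x|\xi_x|_*}\geq1$ has bounded expectation. Jensen's inequality gives $\N(\xi)\leq(1+\log_2Y)\max_xt_x^{-1}$. With \eqref{eq:minor}, we obtain on $\Omega$
$$\N(u)\leq C(1+\log Y)\left(1+d^{-1/6}\N(u)\right).$$
Since $\N(u)$ is finite and $d^{-1/6}(1+\log Y)\to0$, it follows that $\N(u)=O_P(1)$. Hence also $\max_xN_x=O_P(1)$.

Finally, fix $R$ and apply \eqref{eq:mgf} on the event $\{N_x\leq R\}\in\F_x$. For fixed $t$ the right side is bounded, so Markov's inequality gives the second claim. For $t=\sqrt d/(2R)$ it is at most $2e^{C_Rd}$. Since $d=b\log n$, we get $\PP(|\xi_x|_*>R'\sqrt d,\,N_x\leq R)\leq n^{-2}$ for large $R'$. This gives the first claim.
\end{proof}

From now on $G^{(T)}$ is evaluated at $\lambda$ unless an argument is shown. Set
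$$w^{(T)}=\theta\,G^{(T)}(g+\kappa\one),\qquad T_0=\left\{1,\dots,\lfloor ne^{-d^{2/3}}\rfloor\right\}.$$
Let $\mathcal T$ consist of $T_0$ and all sets with at most two elements. By Lemma \ref{lem:exp} for $\emptyset$ and $T_0$, together with \eqref{eq:schur} and \eqref{eq:cauchy},
$$M:=\max_{T\in\mathcal T}\|w^{(T)}\|_\infty=O_P(\sqrt d).$$
On $\Omega$, \eqref{eq:schur} also gives $\frac1n\sum_y|w_y-w_y^{(T)}|\leq CM\sqrt{|T|/n}$. Thus, for every fixed $t$,
\begin{equation}\label{eq:stable}
e^{tM}\max_{T\in\mathcal T}\Big(\frac{|T|}{n}+\frac1n\sum_y|w_y-w_y^{(T)}|\Big)\to0.
\end{equation}

\subsection{The eigenvector.}
To each vertex we attach the point
$$X_x=(\alpha_x,\gamma_x,s_x)=\frac1d\sum_yA_{xy}\left(1,g_y,w_y^{(x)}\right)\in\mathbb R^3.$$
So $\alpha_x=\deg(x)/d$ and $\gamma_x=(Ag)_x/d$, and $s_x$ is the vote from the introduction. The next lemma is a version of the Green function formula of \cite{adk2}. Outside the spectrum it has a short proof.

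\begin{lemma}\label{lem:diag}
We have $G_{11}\to1/\theta$ and $\max_x|\theta/G_{xx}-(K-\alpha_x)|\to0$. In particular, $\min_x(K-\alpha_x)\geq c$ w.h.p.
\end{lemma}

\begin{proof}
On $\Omega$ we have $c\leq G_{xx}\leq C$, $\alpha_x\leq C$, and
\begin{equation}\label{eq:Gxx}
1/G_{xx}=\lambda-\sum_{y,y'}H_{xy}G^{(x)}_{yy'}H_{xy'}.
\end{equation}
Given $\F_x$, the sum has mean $\frac1n\operatorname{tr}G^{(x)}+o(1)$ and variance $O(1/d)$. By Lemma \ref{lem:norm} and interlacing, $\frac1n\operatorname{tr}G^{(x)}\to(\lambda-\sqrt{\lambda^2-4})/2=1/\theta$. Hence $G_{11}\to1/\theta$, and by exchangeability $\frac1n\sum_y|G_{yy}-1/\theta|\to0$. The same holds for $G^{(x)}$, uniformly in $x$, because the differences $G_{yy}-G^{(x)}_{yy}=G_{xy}^2/G_{xx}$ have bounded sum. Lemma \ref{lem:small} now gives
$$\max_x\Big|\frac1d\sum_yA_{xy}G^{(x)}_{yy}-\frac{\alpha_x}{\theta}\Big|\to0.$$

Replacing $H_{xy}$ by $A_{xy}/\sqrt d$ in \eqref{eq:Gxx} costs $O(\sqrt{d/n})$. It remains to bound the terms with $y\neq y'$. Call such a pair heavy if $|G^{(x)}_{yy'}|>d^{-2}$. Each $y$ lies in at most $Cd^4$ heavy pairs. Given $\F_x$, the probability that the neighborhood of $x$ contains two different heavy pairs is thus at most
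$$Cn^2d^8(d/n)^4+Cnd^8(d/n)^3=n^{-2+o(1)}.$$
So w.h.p.\ this happens for no $x$. The off-diagonal terms then contribute at most $d^{-1}(C+Cd^2\cdot d^{-2})=o(1)$. Since $\theta\lambda=K$, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:bulk}
If $F$ is continuous and $|F(\pm1,s)|\leq Ce^{C|s|}$, then
$$\frac1n\sum_xF(g_x,w_x)\to\E F(S,W).$$
\end{lemma}

\begin{proof}
Let $\nu=\|w\|/(\theta\sqrt n)$, which is bounded, and let $T=\{1,2\}$. We have $G_{11},G_{22}\to1/\theta$, and $\E G_{12}^2\leq C/n$ by exchangeability. So \eqref{eq:schur} gives
$$w_i=g_i+\kappa+Z_i+o(1),\qquad Z_i=\frac1\theta\sum_yH_{iy}w_y^{(T)},\qquad i=1,2.$$
Given $\F_T$, the variables $Z_1$ and $Z_2$ are independent, and each is a sum of independent centered terms. By \eqref{eq:stable} and Lemma \ref{lem:exp}, their conditional variances are $\nu^2+o(1)$, and the third absolute moments of the terms add up to $O_P(d^{-1/2})$.

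Suppose first that $F$ is smooth with compact support. Put
$$D_x=F(g_x,w_x)-\E_ZF(g_x,g_x+\kappa+\nu Z).$$
Lindeberg's replacement argument, conditionally on $\F_T$, gives $\E D_1D_2\to0$. By exchangeability, $\frac1n\sum_xD_x\to0$ in $L^2$. The exponential moments in Lemma \ref{lem:exp} extend this convergence, in probability, to every $F$ in the statement. The choice $F(\pm1,s)=s^2$ gives $\theta^2\nu^2=1-\kappa^2+\nu^2+o(1)$. Hence $\nu\to\sigma$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:vector}
Part (1) of the Theorem holds, and
\begin{equation}\label{eq:entry}
\max_x\left|\sigma\sqrt{\frac nd}\,v_x-\frac{s_x}{K-\alpha_x}\right|\to0.
\end{equation}
\end{lemma}

\begin{proof}
Work on $\Omega$, with real $z$ satisfying $|z-\lambda|\leq r/2$. The spectrum of $G(z)$ then lies in $[c,C]$. Define
$$k(z)=-\frac{\frac1n\one^TG(z)g}{\frac1n\one^TG(z)\one-d^{-1/2}},\qquad B(z)=\frac1ng^TG(z)(g+k(z)\one).$$
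The function $k$ is bounded and Lipschitz, and differentiation gives
$$B'(z)=-\frac1n\|G(z)(g+k(z)\one)\|^2\leq-c.$$
By Lemma \ref{lem:bulk}, $\frac1n\langle\one,w\rangle\to0$ and $\frac1n\langle g,w\rangle\to1-\kappa^2$. Hence $k(\lambda)\to\kappa$ and $B(\lambda)\to1/\beta$. So w.h.p.\ there is $z_*=\lambda+o(1)$ with $B(z_*)=1/\beta$, and $k(z_*)\to\kappa$.

By the definitions of $k$ and $B$, the vector $\tilde w=\theta G(z_*)(g+k(z_*)\one)$ is an eigenvector of \eqref{eq:spike} with eigenvalue $z_*$. The first eigenvalue of that matrix is at least $\sqrt d-L$, and the third is at most $L$. Thus $z_*$ is the second eigenvalue, and it is simple.

By \eqref{eq:cauchy}, $|\tilde w_x-w_x|\leq o(1)\left(|(G\one)_x|_*+|(Gg)_x|_*\right)$ uniformly in $x$. Also $\|w\|/\sqrt n\to\theta\sigma$ and $\frac1n\langle g,w\rangle\to1-\kappa^2>0$. With Lemma \ref{lem:exp}, we conclude that
$$\|\theta\sigma\sqrt n\,v-w\|=o(\sqrt n),\qquad\|\theta\sigma\sqrt n\,v-w\|_\infty=o(\sqrt d).$$
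The first estimate and Lemma \ref{lem:bulk} give part (1). Next, \eqref{eq:schur} reads
$$\frac{w_x}{\sqrt d}=G_{xx}\Big(\frac{\theta(g_x+\kappa)}{\sqrt d}+s_x-\frac1d\sum_yP_{xy}w_y^{(x)}\Big).$$
The last term in the bracket tends to $\E W=0$ uniformly in $x$, by \eqref{eq:stable} and Lemma \ref{lem:bulk}. In particular $\max_x|s_x|=O_P(1)$, and Lemma \ref{lem:diag} gives \eqref{eq:entry}.
\end{proof}

\subsection{Counting and switching.}
For $\zeta,X\in\mathbb R^3$ let
$$\Lambda(\zeta)=\E e^{\zeta_1+\zeta_2S+\zeta_3W}-1,\qquad I(X)=\sup_\zeta\left\{\langle\zeta,X\rangle-\Lambda(\zeta)\right\},$$
and write $I(U)=\inf_{X\in U}I(X)$. Since $\Lambda$ is finite everywhere, $I$ has compact sublevel sets.

\begin{lemma}\label{lem:count}
Fix $U\subset\mathbb R^3$ and $\varepsilon>0$. If $U$ is closed, then w.h.p.
$$\#\{x:X_x\in U\}\leq n^{1-bI(U)+\varepsilon}.$$
If $U$ is open and $bI(U)<1$, then w.h.p.\ this number is at least $n^{1-bI(U)-\varepsilon}$.
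\end{lemma}

\begin{proof}
For $x\in T\in\mathcal T$ put $X_x^T=\frac1d\sum_{y\notin T}A_{xy}(1,g_y,w_y^{(T)})$. Then
$$\frac1d\log\E\left(e^{d\langle\zeta,X_x^T\rangle}\mid\F_T\right)=\frac1d\sum_{y\notin T}\log\left(1+P_{xy}\big(e^{\zeta_1+\zeta_2g_y+\zeta_3w_y^{(T)}}-1\big)\right).$$
Here $P_{xy}=(1+o(1))d/n$ and $e^{|\zeta_3|M}d/n\to0$. By \eqref{eq:stable} and Lemma \ref{lem:bulk}, the expression tends to $\Lambda(\zeta)$ for each $\zeta$, uniformly in $x$ and $T$.

For $\varepsilon_n>0$ and a finite set $Q_n\subset\mathbb Q^3$, let $\mathcal E_T\in\F_T$ be the event that the error is at most $\varepsilon_n$ for all $\zeta\in Q_n$ and $x\in T$. If $\varepsilon_n\to0$ and $Q_n\uparrow\mathbb Q^3$ slowly enough, then w.h.p.\ all the events $\mathcal E_T$ hold together. On these events the convergence extends to every $\zeta$ by convexity.

As $\Lambda$ is finite and differentiable, the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{dz} applies to every sequence of conditional laws chosen from these events. So, uniformly on $\mathcal E_T$, the probability $\PP(X_x^T\in U\mid\F_T)$ is at most $n^{-bI(U)+o(1)}$ for closed $U$ and at least $n^{-bI(U)-o(1)}$ for open $U$. (If $I(U)=\infty$, the upper bound means smaller than every power of $n$.) Markov's inequality with $T=\{x\}$ gives the first claim.

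For the second, take an open ball $U'$ with closure in $U$ and with $I(U')$ close to $I(U)$. The vectors $X_x^{T_0}$, $x\in T_0$, are independent given $\F_{T_0}$, and $|T_0|=n^{1-o(1)}$. By Chebyshev's inequality, w.h.p.\ at least $n^{1-bI(U)-\varepsilon}$ of them lie in $U'$. Finally, by \eqref{eq:stable}, Lemma \ref{lem:small} applies to
$$c_{xy}=|w_y^{(x)}-w_y^{(T_0)}|+2\cdot1_{y\in T_0}.$$
It gives $\max_{x\in T_0}|X_x-X_x^{T_0}|\to0$, which finishes the proof.
\end{proof}

The two labels differ in likelihood by a factor $e^{O(\sqrt d)}=n^{o(1)}$, which Lemma \ref{lem:count} cannot detect. We recover this factor by exchanging the labels of two vertices.

\begin{lemma}\label{lem:switch}
Let $E$ be a set of $o(n)$ vertices determined by $A$. Fix $\gamma\in\mathbb R$ and $\delta>0$. Let $m_\pm$ count the $x\in E$ with $g_x=\pm1$, and let $\tilde m_\pm$ count those that also satisfy $|\gamma_x-\gamma|\leq\delta$. Then w.h.p.
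$$\tilde m_+\leq e^{2\beta\sqrt d(\gamma+\kappa+3\delta)}(1+m_-),\qquad\tilde m_-\leq e^{-2\beta\sqrt d(\gamma+\kappa-3\delta)}(1+m_+).$$
\end{lemma}

\begin{proof}
The cluster sizes are prescribed. Hence $\PP(g\mid A)$ is proportional to $e^{\eta\,e(g)}$, where $e(g)$ is the number of edges inside the clusters and
$$\eta=\log\frac{p(1-q)}{q(1-p)}=\frac{2\beta+o(1)}{\sqrt d}.$$
Let $R$ count the $y\notin E$ with $g_y=-1$ and $|\gamma_y+\kappa|\leq\delta$. Given $g$, each $\gamma_y$ has mean $-\kappa+o(1)$ and variance $O(1/d)$. So $R\geq cn$ w.h.p.

Fix $A$, and consider triples $(g,x,y)$ with $x$ counted by $\tilde m_+(g)$ and $y$ counted by $R(g)$. Let $g'$ be $g$ with the labels of $x$ and $y$ exchanged. Then
$$e(g)-e(g')=d\gamma_x-d\gamma_y+2A_{xy}\leq d(\gamma+\kappa+2\delta)+2$$
and $m_-(g')=1+m_-(g)$. Each $g'$ arises from at most $n\,m_-(g')$ triples. Summing over triples gives
$$\E\left(\frac{\tilde m_+R}{1+m_-}\,\Big|\,A\right)\leq n\,e^{\eta d(\gamma+\kappa+2\delta)+2\eta}.$$
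Markov's inequality proves the first bound. For the second, take $g_x=-1$ and $g_y=1$, so that $e(g)-e(g')=d\gamma_y-d\gamma_x+2A_{xy}$, and argue in the same way.
\end{proof}

\subsection{Proof of the Main Theorem}\label{sec:main}

\begin{proof}
Part (1) is in Lemma \ref{lem:vector}. Consider the half-spaces
$$\Pi_\tau=\{(\alpha,\gamma,s):\tau\alpha+s\geq K\tau\}.$$
Since $\alpha_x<K$ for all $x$ w.h.p., the condition $X_x\in\Pi_\tau$ means $s_x/(K-\alpha_x)\geq\tau$.

\medskip
\textit{The minimizer.} Let $t=t(\tau)$, $\zeta=t(\tau,0,1)$ and
$$X^\tau=\nabla\Lambda(\zeta)=\alpha(\tau)\left(1,\tanh(t-a),\psi'(t)\right).$$
By \eqref{eq:stat}, $X^\tau$ lies on the boundary of $\Pi_\tau$, and $I(X^\tau)=\langle\zeta,X^\tau\rangle-\Lambda(\zeta)=J(\tau)$. Every $X\in\Pi_\tau$ satisfies
$$I(X)\geq\langle\zeta,X\rangle-\Lambda(\zeta)\geq J(\tau),$$
and equality in the first step forces $X=\nabla\Lambda(\zeta)$. So $X^\tau$ is the unique minimizer of $I$ on $\Pi_\tau$. Since $\alpha(\tau)<K$, it lies in the interior of $\Pi_{\tau'}$ for every $\tau'<\tau$.

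\medskip
\textit{The extremal set.} Now let $bJ(\tau)=1-\rho$ and $0<\varepsilon<\tau/2$. As $J$ is strictly increasing, Lemma \ref{lem:count} gives $c>0$ such that w.h.p.\ at most $n^{\rho-c}$ of the points $X_x$ lie in $\Pi_{\tau+\varepsilon}$, and at least $n^{\rho+c}$ lie in $\Pi_{\tau-\varepsilon}$. With \eqref{eq:entry}, this proves the first claim of (2). It also shows that w.h.p.\ $X_x\in\Pi_{\tau-2\varepsilon}$ for all $x\in E_\rho$.

Fix $\delta>0$. By uniqueness of the minimizer and compactness of the sublevel sets,
$$I\left(\Pi_{\tau-2\varepsilon}\cap\{X:|X-X^\tau|\geq\delta\}\right)>J(\tau)$$
if $\varepsilon$ is small. By Lemma \ref{lem:count}, there is therefore $c'>0$ such that w.h.p.
\begin{equation}\label{eq:profile}
\#\{x\in E_\rho:|X_x-X^\tau|\geq\delta\}\leq n^{\rho-c'}.
\end{equation}
This completes the proof of (2).

\medskip
\textit{The labels.} The matrix $A$ determines $v$ up to sign, so $E_\rho$ is one of two sets determined by $A$. Apply Lemma \ref{lem:switch} to both, with $\gamma=\Gamma(\tau)-\kappa$. For $E=E_\rho$, \eqref{eq:profile} gives $0\leq m_\pm-\tilde m_\pm\leq n^{\rho-c'}$.

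Let $\rho>0$. One of $\tilde m_\pm$ is at least $n^\rho/3$, so by Lemma \ref{lem:switch} both $m_\pm$ are $n^{\rho-o(1)}$. Hence $\tilde m_\pm\sim m_\pm\sim1+m_\pm$, and the two inequalities of the lemma give, w.h.p.,
$$\left|\log\frac{m_-}{m_+}+2\beta\,\Gamma(\tau)\sqrt d\right|\leq8\beta\delta\sqrt d.$$
As $\delta$ is arbitrary, this is (3).

Let $\rho=0$ and $3\delta<|\Gamma(\tau)|$. Then $\tilde m_\pm=m_\pm\in\{0,1\}$ w.h.p. Lemma \ref{lem:switch} forces $m_-=0$ if $\Gamma(\tau)>0$, and $m_+=0$ if $\Gamma(\tau)<0$.
\end{proof}

\subsection{Proof of the Corollaries}

\begin{proof}[Proof of Corollary \ref{cor:wrong}]
By \eqref{eq:ends}, there is $\tau_1>0$ with $\Gamma<0$ on $(\tau_1,\infty)$. Part (1) holds with $b_1=1/J(\tau_1)$.

For (2), note that $b>1/h(2)>b_*$ for all $\theta>1$. Let $J(\tau)=1/b$. Since $J\leq K\tau t\leq K\log\alpha$, we have $\alpha\geq e^{1/(Kb)}$. On the other hand, $\sigma^2t^2/2\leq\psi(t)\leq\log K$. As $\theta\downarrow1$ we have $\sigma\to\infty$, so $t\to0$ and
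$$\limsup\Gamma(\tau)\leq\kappa\left(1-e^{1/(2b)}\right)<0.$$

For the last claim, indicate the dependence on $\kappa$ by a subscript. For $t>0$,
$$\psi_\kappa'(t)-\psi_{-\kappa}'(t)=2\tanh a-\int_{t-a}^{t+a}\frac{ds}{\cosh^2s}>0.$$
Hence $J_\kappa<J_{-\kappa}$. Part (2) of the Theorem, applied to both ends of $v$, gives $\max_xv_x>\max_x(-v_x)$ w.h.p.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
By \eqref{eq:ends} and the Theorem, it suffices to show that $\Gamma'(\tau)<0$ at every zero of $\Gamma$. Evaluate $\psi$ and its derivatives at $t=t(\tau)$, and put $\mu=\tau+\psi'$ and $Q=\tanh(a-t)$. Differentiating the definition of $\alpha$ and the identity $\alpha\mu=K\tau$ from \eqref{eq:stat} gives
$$\frac{dt}{d\tau}=\frac{\psi'/\tau-t\mu}{\mu^2+\psi''},\qquad\frac1\alpha\frac{d\alpha}{d\tau}=\frac{t\psi''+\mu\psi'/\tau}{\mu^2+\psi''}.$$
At a zero of $\Gamma=\kappa-\alpha Q$ we have $Q=\kappa/\alpha>0$, so $0<t<a$. The inequality $\Gamma'<0$ is then equivalent to
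\begin{equation}\label{eq:cross}
\frac{Q}{1-Q^2}\left(\tau\frac{t\psi''}{\psi'}+\mu\right)+\frac{\tau t\mu}{\psi'}>1.
\end{equation}
The function $\psi'(s)=\kappa-\tanh(a-s)+\sigma^2s$ is convex on $[0,a]$ and vanishes at 0. So $t\psi''\geq\psi'$ and $\psi\leq t\psi'/2$. Since $\log\alpha=\tau t+\psi$, it follows that $t(\tau+\mu)\geq2\log\alpha$ and $t\mu\geq\log\alpha$. The mean value theorem also gives
$$(1-\kappa^2)t\leq\kappa-Q=Q(\alpha-1).$$

If $\alpha\leq e$, the first term of \eqref{eq:cross} is at least
$$Q(\tau+\mu)\geq2(1-\kappa^2)\frac{\log\alpha}{\alpha-1}\geq\frac{16}{9(e-1)}>1.$$
If $\alpha>e$, then $K>e$. We have $t\leq\kappa/(1-\kappa^2)\leq3/8$ and $\psi'\leq\kappa+\kappa/(K-2)<1$. Thus $\tau t=\log\alpha-\psi\geq13/16$, so $\tau>2$. As $t\mu\geq1$, the second term of \eqref{eq:cross} exceeds 2.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:equal}]
For $\kappa=0$ we have $\Gamma=\alpha\tanh t>0$, which gives the first claim. Write $\tau_\rho=J^{-1}((1-\rho)/b)$. As $b\downarrow b_*$, $\tau_{1/2}$ has a finite positive limit, while $\tau_0\to\infty$ and so $\Gamma(\tau_0)\to0$. For $b$ close to $b_*$ and all small $\rho\geq0$ we therefore have $\Gamma(\tau_\rho)<\varepsilon\Gamma(\tau_{1/2})$. Now apply parts (2) and (3) of the Theorem.
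\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:repair}]
The signs agree by Lemma \ref{lem:diag}. By \eqref{eq:entry}, $\sigma\sqrt{n/d}\,\hat v_x=s_x+o(1)$ uniformly in $x$. We repeat \S\ref{sec:main} with $\zeta=(0,0,t)$, $t>0$, and the half-spaces $\{s\geq e^{\psi(t)}\psi'(t)\}$, whose level increases strictly with $t$. The unique minimizer of $I$ is now
$$\nabla\Lambda(\zeta)=e^{\psi(t)}\left(1,\tanh(t-a),\psi'(t)\right).$$
The minimum is $\hat J(t)=1+e^{\psi(t)}(t\psi'(t)-1)$, which increases continuously and strictly from 0 to $\infty$. So part (3) of the Theorem holds for the new ranking, with $b\hat J(t)=1-\rho$ and with $\Gamma$ replaced by
$$\hat\Gamma(t)=\kappa+e^{\psi(t)}\tanh(t-a)=\kappa+e^{\kappa t+\sigma^2t^2/2}\,\frac{\sinh(t-a)}{\cosh a}.$$
We have $\hat\Gamma(0)=0$, and $\hat\Gamma'(t)$ has the sign of $1+(\kappa+\sigma^2t)\tanh(t-a)$. This is positive if $t\geq a$. If $0<t<a$, then convexity of $\coth$ and $\theta^2-1\geq\kappa^2$ give
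$$\coth(a-t)\geq\frac1\kappa+\frac{1-\kappa^2}{\kappa^2}\,t>\kappa+\sigma^2t,$$
so it is positive there too. Hence $c(\rho)=2\beta\hat\Gamma(t)$ is positive and strictly decreasing in $\rho$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{afwz} E. Abbe, J. Fan, K. Wang and Y. Zhong, Entrywise eigenvector analysis of random matrices with low expected rank, Ann. Statist. 48 (2020).

\bibitem{adk} J. Alt, R. Ducatez and A. Knowles, Extremal eigenvalues of critical Erd\H{o}s--R\'enyi graphs, Ann. Probab. 49 (2021), arXiv:1905.03243.

\bibitem{adk2} J. Alt, R. Ducatez and A. Knowles, Delocalization transition for critical Erd\H{o}s--R\'enyi graphs, Comm. Math. Phys. 388 (2021).

\bibitem{bbk} F. Benaych-Georges, C. Bordenave and A. Knowles, Spectral radii of sparse random matrices, Ann. Inst. Henri Poincar\'e Probab. Stat. 56 (2020), arXiv:1704.02945.

\bibitem{bgn} F. Benaych-Georges and R. R. Nadakuditi, The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices, Adv. Math. 227 (2011).

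\bibitem{bha} A. Bhaskara, A. V. Jha, M. Kapralov, N. S. Manoj, D. Mazzali and W. Wrzos-Kaminska, On the robustness of spectral algorithms for semirandom stochastic block models, arXiv:2412.14315.

\bibitem{bw} K. Burdzy and W. Werner, A counterexample to the ``hot spots'' conjecture, Ann. of Math. 149 (1999).

\bibitem{dz} A. Dembo and O. Zeitouni, Large Deviations Techniques and Applications, second edition, Springer, 1998.

\bibitem{dls} S. Deng, S. Ling and T. Strohmer, Strong consistency, graph Laplacians, and the stochastic block model, arXiv:2004.09780.

\bibitem{ds} A. DePavia and S. Steinerberger, Spectral clustering revisited: information hidden in the Fiedler vector, arXiv:2003.09969.

\bibitem{dfw} I. Dumitriu, JD Flynn and Z. Wang, BBP phase transition for a doubly sparse deformed model, arXiv:2603.04832.

\bibitem{kk} T. Kawamoto and Y. Kabashima, Limitations in the spectral method for graph partitioning: detectability threshold and localization of eigenvectors, arXiv:1502.06775.

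\bibitem{krz} F. Krzakala, C. Moore, E. Mossel, J. Neeman, A. Sly, L. Zdeborov\'a and P. Zhang, Spectral redemption in clustering sparse networks, Proc. Natl. Acad. Sci. USA 110 (2013).

\bibitem{nn} R. R. Nadakuditi and M. E. J. Newman, Graph spectra and the detectability of community structure in networks, Phys. Rev. Lett. 108 (2012).

\bibitem{pin} I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, Ann. Probab. 22 (1994).

\bibitem{ty} K. Tikhomirov and P. Youssef, Outliers in spectrum of sparse Wigner matrices, Random Structures Algorithms 58 (2021).

\bibitem{zhang} A. Y. Zhang, Fundamental limits of spectral clustering in stochastic block models, arXiv:2301.09289.

\end{thebibliography}

\end{document}
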